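\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\XX}{\mathbb X}
\newcommand{\Ent}{\mathbf H}
\newcommand{\TT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Quadratic transportation cost inequalities for stochastic reaction-diffusion equations with tempered L\'evy noises\\ and cubic reaction terms}
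\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the reaction-diffusion equation on $(0,1)$ with reaction term $-x^3+C_1x$ and a L\'evy noise, possibly of pure jump type, we prove Talagrand's inequality $W_2H$ on the path space, in the $L^2$-metric and with a constant independent of the time horizon. The jumps must have an exponential moment and satisfy a regularity condition on their sizes, as tempered and truncated stable noises do. We treat bounded Lipschitz multiplicative noise under global dissipation. We also treat every $C_1\in\rr$ when the noise is additive and has an absolutely continuous jump component of infinite activity in each of the finitely many modes that are not linearly stable. In both cases the invariant measure satisfies a quadratic-linear transportation cost inequality and the Poincar\'e inequality for the ordinary gradient. Neither the cubic term nor the condition on the jump sizes can be omitted.
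\end{abstract}

\noindent{\bf Keywords} Talagrand inequality; Allen--Cahn equation; Poisson random measure; dimension-free concentration

\noindent{\bf MSC (2020)} 60E15, 60H15, 60G51

\section{Introduction}

Let $\mu,\nu$ be probability measures on a Polish space $(E,d)$. For a continuous cost $c:E\times E\to[0,\infty)$, put
$$
\TT_c(\nu,\mu)=\inf_\pi\int c\,d\pi ,
$$
where $\pi$ runs over the couplings of $\nu$ and $\mu$. The Wasserstein distance of order $p$ is $W_{p,d}=(\TT_{d^p})^{1/p}$. The relative entropy $\Ent(\nu|\mu)$ equals $\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise. We write $\mu\in W_pH(C)$ if
\begin{equation}\label{WpH}
W_{p,d}(\nu,\mu)^2\le 2C\,\Ent(\nu|\mu)\qquad\text{for all }\nu .
\end{equation}
The $\alpha$-$W_1H$ inequalities are the variants $\alpha(W_{1,d}(\nu,\mu))\le\Ent(\nu|\mu)$ with a convex function $\alpha$.

The cases $p=1$ and $p=2$ are of very different strength. The inequality $W_1H$ is equivalent to a Gaussian moment \cite{DGW}. Talagrand's inequality $W_2H$ \cite{Tal} implies a Poincar\'e inequality \cite{OV,BGL}, and it is exactly what is needed for Gaussian concentration in all dimensions.

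\begin{theorem}[Gozlan \cite{Goz}]\label{thm:Goz}
One has $\mu\in W_2H(C)$ if and only if, for every $n\ge1$, every function $F$ on $E^n$ that is $1$-Lipschitz for the metric $(\sum_i d(x_i,y_i)^2)^{1/2}$ is $\mu^{\otimes n}$-integrable and satisfies
$$
\mu^{\otimes n}\big(F>\mu^{\otimes n}(F)+r\big)\le e^{-r^2/(2C)},\qquad r>0 .
$$
\end{theorem}

For Gaussian noises, $W_2H$ on the path space is well studied; see \cite{DGW,FU} for SDEs and \cite{WZ,KS,SZ19} for SPDEs. In particular, Wu and Zhang \cite{WZ} obtained it in the $L^2$-metric for dissipative reaction-diffusion equations. Invariant measures were considered recently by Shang and Zhang \cite{SZ26}.

For noises with jumps, the theory has been developed at the level of $W_1$. Inequalities $\alpha$-$W_1H$ of Poisson type were proved by Wu \cite{Wu} and Ma \cite{Ma} for dissipative SDEs, and by Majka \cite{Majka} for SDEs that are dissipative at infinity and have a non-degenerate noise. Ma and Wang \cite{MW}, whose paper is our starting point, proved them in the $L^1$ path metric for reaction-diffusion equations with reaction term $-x^3+C_1x$. They assume global dissipation and leave open the case of large $C_1$. For Poisson point processes, $W_1$ inequalities are given in \cite{MSWW}. The quadratic inequality of Gozlan, Herry and Peccati \cite{GHP} compares finite point processes whose total numbers of points have the same law.

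There are two reasons not to expect $W_2H$ in the presence of jumps. At large scales, Poisson tails are heavier than Gaussian tails. At small scales, changing the probability of a jump by $\eps$ costs an entropy of order $\eps^2$, but seems to force us to move a mass $\eps$ over a distance of order one.

The purpose of this paper is to show that both obstacles can be overcome for the cubic equation of \cite{MW}. We keep the boundedness, Lipschitz and exponential moment assumptions made there, and add one condition, (H3), on the sizes of the jumps. We prove $W_2H$ in the $L^2$ path metric, uniformly in the time horizon and in the initial point, in two situations:
\begin{itemize}
\item for multiplicative noise, under the dissipation condition of \cite{MW} (Theorem \ref{main1});
\item for every $C_1\in\rr$, if the noise is additive and its jumps satisfy the non-degeneracy condition (H4) in the modes with $k^2\pi^2\le C_1$ (Theorem \ref{main2}).
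\end{itemize}
No Gaussian component is required. As far as we know, the first result is new even on a fixed time interval. For the noises it covers, the second result answers the question of \cite{MW}, with $W_2H$ in place of $\alpha$-$W_1H$. Noises without an exponential moment, such as stable noises, are not covered.

We use the Girsanov coupling of \cite{DGW,FU}, with two changes. First, a change of the jump intensity is undone by moving the sizes of the jumps, and not by adding or deleting jumps. This has a quadratic-linear cost, as in Talagrand's inequality for the exponential law \cite{Tal}, and it removes the obstacle at small scales. Quantile couplings of L\'evy measures were used for sensitivity estimates in \cite{GHK}. Second, the difference of the coupled solutions is measured by a function of linear growth. The cubic term dissipates this function at a rate that is at least quadratic, which removes the obstacle at large scales. That a cubic term can compensate for the tails of the noise was exploited for deviation estimates in \cite{WXX}.

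Without global dissipation we also need a contraction in $W_2$. For diffusions in $\rr^d$, such contractions have been obtained by Monmarch\'e \cite{Mon} and by Lu \cite{Lu}. As in \cite{Lu}, we pass from a uniform Poincar\'e inequality to a gradient bound, and then use Kuwada's duality \cite{Kuw}. Our noise may be finite dimensional, so that comparisons of transition densities are not available. We replace them by an asymptotic coupling, in the spirit of \cite{Hai,SXX}, which acts on the jump sizes.

Section 2 contains the framework, the dissipative case and the counterexamples. Section 3 deals with arbitrary $C_1$.

\section{Quadratic transportation cost inequalities for SPDE with L\'evy noise under global dissipation}

\subsection{SPDE with multiplicative L\'evy noise and cubic reaction term}

Let $\HH=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and let $\VV=H_0^1(0,1)$, with $\|x\|_\VV=\|x'\|$. The Dirichlet Laplacian $\Delta$ has the eigenfunctions $e_k(\xi)=\sqrt2\sin(k\pi\xi)$ and the eigenvalues $-\lambda_k=-k^2\pi^2$. We write $S(t)=e^{t\Delta}$. The letter $C$ denotes constants that may change from line to line.

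Let $(\mathbb S,m)$ be a standard Borel space with a $\sigma$-finite measure. As the space of marks we take
$$
\XX=(0,\infty)\times\mathbb S,\qquad \vartheta(dv)=dr\,m(ds),\qquad v=(r,s).
$$
This is no restriction by itself, since a coefficient $G(x,s)$ on $\mathbb S$ can be replaced by $G(x,s)1_{\{r\le1\}}$. Let $N$ be a Poisson random measure on $\rr_+\times\XX$ with intensity $dt\,\vartheta(dv)$, let $\widetilde N$ be its compensated version, and let $\beta$ be an independent cylindrical Brownian motion on $\HH$. We study
\begin{equation}\label{SPDE}
dX_t=\big(\Delta X_t+f(X_t)\big)dt+\sigma(X_t)\,d\beta_t+\int_\XX G(X_{t-},v)\,\widetilde N(dt,dv),\qquad X_0=x\in\HH,
\end{equation}
where $f(x)=-x^3+C_1x$ and $C_1\in\rr$. The coefficients are measurable and satisfy the following conditions for all $x,y\in\HH$.
\begin{itemize}
\item[(H1)] $\|\sigma(x)-\sigma(y)\|_{\rm HS}\le C_\sigma\|x-y\|$ and $\|\sigma(x)\|_{\rm HS}\le\bar\sigma$.
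\item[(H2)] $\int_\XX\|G(x,v)-G(y,v)\|^2\vartheta(dv)\le C_G\|x-y\|^2$, and $\|G(x,v)\|\le\bar G(v)$, where
$$
\Lambda(\lambda):=\int_\XX\big(e^{\lambda\bar G}-1-\lambda\bar G\big)\,d\vartheta
$$
is finite at some $\lambda=\lambda_*>0$.
\item[(H3)] There is a constant $A$ such that, for all $r,r'>0$ and $s\in\mathbb S$,
$$
\|G(x,r,s)-G(x,r',s)\|\le A\,|\log(r/r')| .
$$
\end{itemize}

\begin{remark}\label{rem:ex}
Conditions (H1) and (H2) are taken from \cite{MW}. Condition (H3) corresponds to a lower bound on the hazard rate of the jump sizes. Indeed, let $\Pi_0$ be a L\'evy measure on $(0,\infty)$ with tail $\bar\Pi_0(y)=\Pi_0((y,\infty))$. The function
$$
g(r)=\inf\{y>0:\bar\Pi_0(y)\le r\}
$$
maps $dr$ to $\Pi_0$, apart from a possible mass at $0$. If $e^{y/A}\bar\Pi_0(y)$ is non-increasing, then $0\le g(r)-g(r')\le A\log(r'/r)$ for $r<r'$. This is the case when $\Pi_0(dy)=e^{-y/A}k(y)\,dy$ with $k$ non-increasing. Examples are the tempered stable, gamma and truncated stable densities
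\begin{equation}\label{examples}
c\,y^{-1-\alpha}e^{-by}\qquad\text{and}\qquad c\,y^{-1-\alpha}1_{\{y<1\}},\qquad 0\le\alpha<2,\quad b,c>0 .
\end{equation}
For these, $G(x,r,s)=g(r)B(x,s)$ satisfies (H2) and (H3) whenever the supremum norm and the Lipschitz constant of $B(\cdot,s):\HH\to\HH$ are dominated by a function in $L^2(m)\cap L^\infty(m)$.
\end{remark}

By (H2), $\bar G\in L^q(\vartheta)$ for every finite $q\ge2$. The following result therefore applies; see also \cite[Section 3]{MW}.

\begin{theorem}[{\cite[Theorem 1.2]{BLZ}}]
Under {\rm(H1)} and {\rm(H2)}, equation \eqref{SPDE} has a unique adapted solution $X=X^x$ with paths in $\mathbb D([0,T];\HH)\cap L^2([0,T];\VV)$ for every $T$. Moreover, $\sup_{t\le T}\ee\|X_t^x\|^6\le C_T(1+\|x\|^6)$.
\end{theorem}

The solution is a Markov process, and by the Yamada--Watanabe theorem its law does not depend on the stochastic basis. We denote its transition kernel by $P_t(x,\cdot)$. The law $\pp_x$ of $X^x_{[0,T]}$ is regarded as a measure on $L^2([0,T];\HH)$, with the metric
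$$
d_{L^2}(\gamma,\gamma')=\|\gamma-\gamma'\|_{L^2}=\Big(\int_0^T\|\gamma_t-\gamma'_t\|^2dt\Big)^{1/2}.
$$
Set
$$
K=2\lambda_1-2C_1-C_\sigma^2-C_G .
$$
The global dissipation condition of \cite{MW} is $K>0$. For real numbers, $(u^3-v^3)(u-v)\ge\frac14(u-v)^4$. Hence, for $x,y\in\VV$ and $w=x-y$,
\begin{equation}\label{diss}
\langle\Delta w+f(x)-f(y),w\rangle\le(C_1-\lambda_1)\|w\|^2-\tfrac14\|w\|^4 .
\end{equation}

\subsection{Transportation cost inequalities in the dissipative case}

For a Lipschitz function $F$ on a metric space, let $|\nabla F|(\xi)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $F$ on the open ball $B(\xi,r)$. For a $C^1$ function on a Hilbert space, this is the norm of the gradient. We say that $\mu$ satisfies $T_c(C)$ if $\TT_c(\nu,\mu)\le C\,\Ent(\nu|\mu)$ for all $\nu$. We first collect some standard facts (compare \cite{DGW,OV,BGL}).

\begin{lemma}\label{lem:basic}
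Let $c$ be a continuous cost on a Polish space $(E,d)$.
\begin{itemize}
\item[(i)] It suffices to check $T_c(C)$ for $\nu=g\mu$ with $\log g$ bounded and continuous.
\item[(ii)] $T_c(C)$ is preserved under weak convergence.
\item[(iii)] If $\mu$ satisfies $T_c(C)$ and $\phi$ is a measurable map with $c'(\phi(\xi),\phi(\xi'))\le c(\xi,\xi')$, then the image of $\mu$ under $\phi$ satisfies $T_{c'}(C)$.
\item[(iv)] If $\mu$ satisfies $T_{d^2\wedge1}(C)$, then $\Var_\mu(F)\le C\int|\nabla F|^2d\mu$ for all bounded Lipschitz $F$.
\end{itemize}
\end{lemma}

\begin{proof}
The functional $\TT_c$ is weakly lower semicontinuous. For (i), truncate a density of finite entropy from above and from below, approximate it in $L^1(\mu)$ by continuous functions with the same bounds, and normalize. The measures and their entropies converge. For (ii), let $\mu_n\to\mu$, take $g$ as in (i), and pass to the limit in the inequality for $g\mu_n/\mu_n(g)$. For (iii), lift a density $g$ to $g\circ\phi$, which does not change the entropy.

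For (iv), let $\mu(F)=0$ and $\nu=(1+\eps F)\mu$, so that $H:=\Ent(\nu|\mu)\le\eps^2\Var_\mu(F)$. Let $\pi$ be an optimal coupling, let $r\le1$, and let $L_r(\xi')$ be the Lipschitz constant of $F$ on $B(\xi',r)$. Separating the sets $\{d<r\}$ and $\{d\ge r\}$ gives
$$
\eps\Var_\mu(F)=\int\big(F(\xi)-F(\xi')\big)d\pi\le\|L_r\|_{L^2(\mu)}\sqrt{CH}+2\|F\|_\infty CH/r^2 .
$$
Divide by $\eps$, let $\eps\to0$, and then let $r\to0$.
\end{proof}

For $z\in\HH$, put
$$
[z]=\sqrt{1+\|z\|^2},\qquad \Psi(z)=[z]-1=\frac{\|z\|^2}{1+[z]} .
$$
Then $\frac13(\|z\|^2\wedge\|z\|)\le\Psi(z)\le\|z\|^2\wedge\|z\|$. We also write $\Psi$ for the cost $\Psi(z-z')$.

\begin{theorem}\label{main1}
Assume {\rm(H1)--(H3)} and $K>0$. Then there are constants $C,\kappa>0$ for which the following statements hold.
\begin{itemize}
\item[(1)] Equation \eqref{SPDE} has a unique invariant probability measure $\mu$, and
\begin{equation}\label{contr}
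W_2\big(P_t(x,\cdot),P_t(y,\cdot)\big)\le Ce^{-\kappa t}\|x-y\|,\qquad t\ge0,\quad x,y\in\HH .
\end{equation}
\item[(2)] The measure $\mu$ satisfies
$$
\TT_\Psi(\nu,\mu)\le C\,\Ent(\nu|\mu),\qquad \Var_\mu(F)\le C\int_\HH|\nabla F|^2d\mu
$$
for all probability measures $\nu$ and all bounded Lipschitz functions $F$ on $\HH$. The same holds for $P_T(x,\cdot)$, for all $T>0$ and $x\in\HH$.
\item[(3)] For all $T>0$, $x\in\HH$ and all probability measures $\qq$ on $L^2([0,T];\HH)$,
\begin{equation}\label{T2}
W_{2,d_{L^2}}(\qq,\pp_x)^2\le2C\,\Ent(\qq|\pp_x).
\end{equation}
The same holds for the law of the stationary solution on $[0,T]$.
\end{itemize}
\end{theorem}

Since $d_{L^1}\le\sqrt T\,d_{L^2}$, part (3) gives $\alpha$-$W_1H$ in the $L^1$-metric with the Gaussian function $\alpha(r)=r^2/(2CT)$. It also gives concentration of the empirical measure in $W_2$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main1}, let $X^1,\dots,X^n$ be independent copies of $X^x$ or of the stationary solution, and let
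$$
Z=W_2\Big(\frac1{nT}\sum_{i=1}^n\int_0^T\delta_{X^i_t}\,dt,\ \mu\Big).
$$
Then $\pp(Z>\ee Z+r)\le\exp(-nTr^2/(2C))$ for all $n\ge1$ and $T,r>0$.
\end{corollary}

Indeed, $Z$ is an $(nT)^{-1/2}$-Lipschitz function of the $n$ paths, so Theorem \ref{thm:Goz} applies.

We shall treat a path and its endpoint together. Let $E_T$ be the Hilbert space $L^2([0,T];\HH)\times\HH$, let $\bP_T^x$ be the law of $\bX_T^x=(X^x_{[0,T]},X^x_T)$ on $E_T$, and let
$$
c_T\big((\gamma,z),(\gamma',z')\big)=\|\gamma-\gamma'\|_{L^2}^2+\Psi(z-z').
$$

\begin{proof}[Proof of Theorem \ref{main1}]
For any value of $K$, It\^o's formula and \eqref{diss} give
\begin{equation}\label{sync}
\ee\|X_t^x-X_t^y\|^2\le e^{-Kt}\|x-y\|^2 .
\end{equation}
We claim that, whatever the sign of $K$, the conclusions follow from two statements:
\begin{itemize}
\item[(C1)] the measures $\bP_T^x$ satisfy $T_{c_T}(C)$, with $C$ independent of $T$ and $x$;
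\item[(C2)] inequality \eqref{contr} holds.
\end{itemize}
By (C2), $P_t$ is for large $t$ a strict contraction in $W_2$ of the probability measures with a finite second moment. Its fixed point $\mu$ is invariant, and $P_t(x,\cdot)\to\mu$ for every $x$. This proves (1).

The law of $(X^x_{[t,t+T]},X^x_{t+T})$ is $\int\bP_T^y\,P_t(x,dy)$. It satisfies $T_{c_T}(C)$, by (C1) on $[0,t+T]$ and Lemma \ref{lem:basic}(iii). By \eqref{sync}, the map $y\mapsto\bP_T^y$ is weakly continuous. Letting $t\to\infty$ and using Lemma \ref{lem:basic}(ii), we obtain $T_{c_T}(C)$ for the stationary law $\int\bP_T^y\,\mu(dy)$. Projection onto the path gives (3). Projection onto the endpoint, together with Lemma \ref{lem:basic}(iv), gives (2).

When $K>0$, (C2) follows from \eqref{sync}, and (C1) is contained in Proposition \ref{prop:key} below.
\end{proof}

\begin{proposition}\label{prop:key}
Assume {\rm(H1)--(H3)}. For every $C_1\in\rr$ there is a constant $C$ such that $\bP_T^x$ satisfies $T_{c_T}(C(T))$, with $C(T)=Ce^{CT}$, for all $T>0$ and $x\in\HH$. If $K>0$, one can take $C(T)=C$.
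\end{proposition}

In particular, \eqref{T2} holds on every bounded time interval without any dissipation or non-degeneracy condition. The proof rests on an entropic inequality of Hardy type. Let $\ell(h)=h\log h-h+1$, and recall Young's inequality
\begin{equation}\label{young}
hy\le\ell(h)+e^y-1,\qquad h\ge0,\quad y\in\rr .
\end{equation}

\begin{lemma}\label{lem:hardy}
Let $h>0$ be a measurable function on $(0,\infty)$ with $\log h$ bounded, and let $\bar h(r)=r^{-1}\int_0^rh$. Then
$$
\int_0^\infty\big(|\log\bar h|^2\wedge|\log\bar h|\big)\,h\,dr\le9\int_0^\infty\ell(h)\,dr .
$$
\end{lemma}

\begin{proof}
Since $r\bar h'=h-\bar h$ a.e., we have $(r\ell(\bar h))'=h\log\bar h-\bar h+1$. Taking $y=\log\frac{1+\bar h}2$ in \eqref{young}, we get
$$
h\log\cosh\big(\tfrac12\log\bar h\big)=h\log\frac{1+\bar h}{2}-\frac h2\log\bar h\le\ell(h)-\tfrac12\big(r\ell(\bar h)\big)' .
$$
The function $r\ell(\bar h)$ is non-negative and tends to $0$ as $r\to0$. So the integral of the left side over $(0,\infty)$ is at most $\int\ell(h)\,dr$. Finally, $\log\cosh(y/2)\ge\log(1+y^2/8)\ge y^2/9$ for $|y|\le1$, and by convexity $\log\cosh(y/2)\ge|y|/9$ for $|y|\ge1$.
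\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: the entropy.} We use the augmented filtration $(\mathcal F_t)$ generated by $\beta$ and $N$. By Lemma \ref{lem:basic}(i), it is enough to consider $\qq=g\bP_T^x$ with $\log g$ bounded. Put
$$
\hat\pp=g(\bX_T^x)\,\pp,\qquad D_t=\ee[g(\bX^x_T)\,|\,\mathcal F_t].
$$
Under $\hat\pp$, the law of $\bX^x_T$ is $\qq$. By the martingale representation theorem,
$$
dD_t=D_{t-}\Big(\langle u_t,d\beta_t\rangle+\int_\XX(h_t(v)-1)\,\widetilde N(dt,dv)\Big),
$$
where $u$ and $h-1$ are predictable and square integrable. At an atom $(t,v)$ of $N$ we have $h_t(v)=D_t/D_{t-}$. After a change on a null set, we may thus assume that $\log h$ is bounded. It\^o's formula for $D\log D$ gives
\begin{equation}\label{entropy}
\Ent(\qq|\bP_T^x)=\hat\ee\int_0^T\mathcal E_t\,dt,\qquad \mathcal E_t=\tfrac12\|u_t\|^2+\int_\XX\ell(h_t)\,d\vartheta .
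\end{equation}
By Girsanov's theorem \cite[Chapter III]{JS}, under $\hat\pp$ the process $\hat\beta=\beta-\int_0^\cdot u_t\,dt$ is a cylindrical Brownian motion, and $N$ has the compensator $h_t(v)\,dt\,\vartheta(dv)$.

\emph{Step 2: the coupling.} Define the predictable bijections of $\XX$
$$
\Theta_t(r,s)=\Big(\int_0^rh_t(r',s)\,dr',\ s\Big)=\big(r\,\bar h_t(r,s),\ s\big).
$$
The image of $h_t\vartheta$ under $\Theta_t$ is $\vartheta$. Therefore the image $\hat N$ of $N$ under $(t,v)\mapsto(t,\Theta_tv)$ has the $\hat\pp$-compensator $dt\,\vartheta(dv)$. It is thus an $(\mathcal F_t)$-Poisson random measure, independent of $\hat\beta$ \cite[Theorem II.6.3]{IW}. Let $Y$ solve \eqref{SPDE} under $\hat\pp$, with $Y_0=x$ and with the noises $\hat\beta,\hat N$. Then $(Y_{[0,T]},Y_T)$ has the law $\bP_T^x$.

The difference $w=X-Y$ starts from $0$ and satisfies
\begin{align*}
dw_t={}&\big(\Delta w_t+f(X_t)-f(Y_t)+b_t\big)dt+\big(\sigma(X_t)-\sigma(Y_t)\big)d\hat\beta_t\\
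&+\int_\XX\big(J^1_t(v)+J^2_t(v)\big)\big(N(dt,dv)-h_t(v)\,dt\,\vartheta(dv)\big),
\end{align*}
where
\begin{gather*}
b_t=\sigma(X_t)u_t+\int_\XX G(X_t,v)\,(h_t(v)-1)\,\vartheta(dv),\\
J_t^1(v)=G(X_{t-},v)-G(X_{t-},\Theta_tv),\qquad J_t^2(v)=G(X_{t-},\Theta_tv)-G(Y_{t-},\Theta_tv).
\end{gather*}
By (H3), $\|J^1_t\|\le A|\log\bar h_t|$. We apply Lemma \ref{lem:hardy}, for each $s$, to $J^1$, and the change of variables $\Theta_t$ to $J^2$. This gives
\begin{equation}\label{J}
\int_\XX\big(\|J_t^1\|^2\wedge\|J_t^1\|\big)h_t\,d\vartheta\le9(1+A)^2\mathcal E_t,\qquad
\int_\XX\|J_t^2\|^2h_t\,d\vartheta\le C_G\|w_{t-}\|^2 .
\end{equation}

\emph{Step 3: the estimate of $\Psi(w)$.} Apply It\^o's formula to $\|w\|^2$ \cite{GK}, and then to the concave function $y\mapsto\sqrt{1+y}$. We find that $\Psi(w_t)$ is the sum of a $\hat\pp$-local martingale and of $\int_0^t\mathcal A_{t'}\,dt'$, where, omitting the time variable,
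\begin{equation}\label{drift}
\mathcal A\le\frac{\langle\Delta w+f(X)-f(Y)+b,w\rangle+\frac12C_\sigma^2\|w\|^2}{[w]}+\int_\XX\mathcal R(w,J^1+J^2)\,h\,d\vartheta
\end{equation}
and $\mathcal R(w,j)=\Psi(w+j)-\Psi(w)-\langle w,j\rangle/[w]$.

Fix $0<\eps\le1\wedge\lambda_*$. By the concavity of the square root, $\mathcal R(w,j)\le\|j\|^2/(2[w])$. Also, $\mathcal R(w,\cdot)$ is $2$-Lipschitz. If $\|J^1\|\le1$, we use the first bound with $j=J^1+J^2$. If $\|J^1\|>1$, we use the Lipschitz property and then the first bound with $j=J^2$. In both cases
\begin{equation}\label{R}
\mathcal R(w,J^1+J^2)\le\frac{(1+\eps)\|J^2\|^2}{2[w]}+\frac2\eps\big(\|J^1\|^2\wedge\|J^1\|\big).
\end{equation}

Next, let $p=\|w\|/[w]\le1$. By \eqref{young}, $y|h-1|\le\ell(h)+e^y-1-y$ for $y\ge0$. We take $y=\eps p\bar G$ and use $\Lambda(\eps p)\le(\eps p/\lambda_*)^2\Lambda(\lambda_*)$, which follows from the power series of the exponential. Since $p^2\le\|w\|^2/[w]$, we obtain
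\begin{equation}\label{b}
\frac{\langle b,w\rangle}{[w]}\le p\,\bar\sigma\|u\|+p\int_\XX\bar G\,|h-1|\,d\vartheta
\le\frac{\mathcal E}\eps+\eps\Big(\frac{\bar\sigma^2}2+\frac{\Lambda(\lambda_*)}{\lambda_*^2}\Big)\frac{\|w\|^2}{[w]} .
\end{equation}
Put $M_0=C_G+\bar\sigma^2+2\Lambda(\lambda_*)/\lambda_*^2$. Inserting \eqref{diss}, \eqref{J}, \eqref{R} and \eqref{b} into \eqref{drift} yields
\begin{equation}\label{drift2}
\mathcal A\le-\frac{(K-\eps M_0)\|w\|^2+\frac12\|w\|^4}{2[w]}+\frac{19(1+A)^2}\eps\,\mathcal E .
\end{equation}

Note that $(\|w\|^2+\|w\|^4)/[w]=\|w\|^2[w]\ge\|w\|^2$. If $K>0$, choose $\eps$ with $\eps M_0\le K/2$. Localization, Fatou's lemma and \eqref{entropy} then give
$$
\hat\ee\,\Psi(w_T)+\frac{K\wedge1}4\,\hat\ee\int_0^T\|w_t\|^2dt\le\frac{19(1+A)^2}\eps\,\Ent(\qq|\bP_T^x).
$$
For general $K$, we use $\|w\|^2/(2[w])\le\Psi(w)$ to deduce from \eqref{drift2} that
$$
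\mathcal A\le-\tfrac14\|w\|^2+C\Psi(w)+C\mathcal E .
$$
The same argument, applied to $e^{-Ct}\Psi(w_t)$, finishes the proof.
\end{proof}

\subsection{The role of the assumptions}

The following examples show that (H3) and the cubic term are both needed, and that $\Psi$ cannot be replaced by the quadratic cost for the transition kernels.

\begin{proposition}\label{prop:sharp}
Let $\sigma=0$, $C_1=0$, $x=0$ and $T=1$. Let $m$ be the counting measure on $\mathbb S=\{-1,1\}$, and let $G(x,r,s)=s\,g(r)\,e_1$.
\begin{itemize}
\item[(a)] If $g=1_{(0,1]}$, then {\rm(H1)} and {\rm(H2)} hold with $K>0$, but $\pp_0$ satisfies no $W_2H$ inequality for $d_{L^2}$.
\item[(b)] If $g(r)=\log^+(1/r)$, then {\rm(H1)--(H3)} hold with $K>0$, but $P_1(0,\cdot)$ satisfies no $W_1H$ inequality. If moreover $f$ is replaced by $0$, then $\pp_0$ satisfies no $W_1H$ inequality for $d_{L^2}$.
\end{itemize}
\end{proposition}

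\begin{proof}
In both cases the noise is a symmetric compound Poisson process of rate $2$. By comparison, the solution $\phi$ of $\partial_t\phi=\Delta\phi-\phi^3$ with $\phi_0=ye_1$, $y>0$, satisfies
\begin{equation}\label{lower}
\phi_t\ge y\,e^{-(\lambda_1+2y^2)t}e_1 .
\end{equation}

(a) Let $Z=\|X\|_{L^2}$, so that $\pp(Z=0)=e^{-2}$. Let $T_1<T_2$ be the first two jump times. On $\{T_1<1\}$, \eqref{lower} gives $Z^2\ge c\,((T_2\wedge1)-T_1)$. Hence $\pp(0<Z\le r)\le Cr^2$. The bounded Lipschitz functions
$$
F_n(\gamma)=\min\big\{1,\ n^{-1}\log^+(1/\|\gamma\|_{L^2})\big\}
$$
converge pointwise to $1_{\{\gamma=0\}}$, so their variances have a positive limit. On the other hand,
$$
\int|\nabla F_n|^2d\pp_0\le n^{-2}\,\ee\big[Z^{-2};\ e^{-n}\le Z\le1\big]\le C/n .
$$
By Lemma \ref{lem:basic}(iv), $W_2H$ fails.

(b) The absolute jump sizes are standard exponential variables. Let $y\ge1$. With probability at least $cy^{-2}e^{-y}$, the only jump in $[0,1]$ occurs after time $1-y^{-2}$ and has its size in $[y,y+1]$. Then $\|X_1\|\ge cy$ by \eqref{lower}. When $f=0$, a single jump of size at least $y$ before time $1/2$ gives $Z\ge cy$, and this has probability at least $ce^{-y}$. Both bounds contradict the Gaussian tails implied by $W_1H$.
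\end{proof}

\section{Quadratic transportation cost inequalities for SPDE with L\'evy noise without global dissipation}

\subsection{SPDE with additive L\'evy noise and arbitrary $C_1$}

In this section $\sigma$ and $G$ do not depend on $x$, so that \eqref{SPDE} reads
\begin{equation}\label{SPDE2}
dX_t=(\Delta X_t+C_1X_t-X_t^3)\,dt+dL_t,\qquad L_t=\sigma\beta_t+\int_0^t\!\!\int_\XX G(v)\,\widetilde N(dt',dv).
\end{equation}
Let $\Pi$ be the L\'evy measure of $L$, and let $n_0$ be the number of indices $k$ with $\lambda_k\le C_1$. Denote by $U_{k,b}$ the uniform probability measure on the segment $[-b,b]e_k$. We assume:
\begin{itemize}
\item[(H4)] For every $k\le n_0$ and every $\theta>0$, there are $b>0$ and a measure $\varrho$ on $\HH$ of total mass $\theta$ such that $\Pi\ge\varrho*U_{k,b}$.
\end{itemize}

\begin{theorem}\label{main2}
Let $C_1\in\rr$, and assume that the noise is additive and satisfies {\rm(H1)--(H4)}. Then statements {\rm(1)--(3)} of Theorem \ref{main1} and the conclusion of Corollary \ref{cor} hold for \eqref{SPDE2}. The constants depend only on $C_1$ and on the noise.
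\end{theorem}

\begin{remark}
Condition (H4) holds if $\Pi$ dominates a measure with a lower semicontinuous density of infinite integral, either on each of the lines $\rr e_k$, $k\le n_0$, or on the span of $e_1,\dots,e_{n_0}$. To see this, bound the density from below by step functions on a fine grid. Thus the theorem applies to
$$
L_t=\sum_{k\le n_0}Z_t^k\,e_k,
$$
where the $Z^k$ are independent centered pure jump L\'evy processes with L\'evy densities as in \eqref{examples}, on one or on both half-lines. The intensity $c$ may be arbitrarily small, and the remaining modes need no noise.
\end{remark}

If $n_0=0$, then $K>0$ and Theorem \ref{main1} applies. From now on, $n_0\ge1$ and $a:=C_1>0$.

The stochastic convolution of $L$ has paths in $L^\infty([0,T];\HH)\cap L^2([0,T];\VV)$, and hence in $L^4$ of space and time. After it is subtracted, \eqref{SPDE2} becomes a deterministic monotone equation. It can therefore be solved path by path, for all initial times and initial points at once. The difference $w$ of two solutions $X,X'$ with the same noise satisfies
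\begin{equation}\label{lin}
\partial_tw=\Delta w+aw-Vw,\qquad 0\le V\in L^1_{\rm loc}\big(\rr_+;L^\infty(0,1)\big),
\end{equation}
with $V=X^2+XX'+X'^2$. By \eqref{diss},
\begin{equation}\label{ode}
\frac d{dt}\|w\|^2\le2a\|w\|^2-\tfrac12\|w\|^4 .
\end{equation}
The function $4a+2/t$ is a supersolution of this inequality for $\|w\|^2$. Consequently,
\begin{equation}\label{down}
\|w_t\|\le e^{at}\|w_0\|\quad(t\ge0),\qquad \|w_t\|\le R_0:=\sqrt{4a+2}\quad(t\ge1).
\end{equation}

The main step is the following coupling, which contracts the endpoints and keeps the paths close.

\begin{proposition}\label{prop:coupling}
Under the assumptions of Theorem \ref{main2}, there are $\tau,C>0$, $q\in(0,1)$ and constants $K_n$ with the following property. For all $n\ge1$ and $x,y\in\HH$, there is a coupling $((\gamma,z),(\gamma',z'))$ of $\bP^x_{n\tau}$ and $\bP^y_{n\tau}$ such that
$$
\ee\|z-z'\|^2\le Cq^n\|x-y\|^2,\qquad \ee\|\gamma-\gamma'\|_{L^2}^2\le K_n\|x-y\|^2 .
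$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main2}]
We must verify (C1) and (C2). Proposition \ref{prop:coupling} and \eqref{down} give (C2).

To prove (C1), fix $t_*=n\tau\ge1$ with $Cq^n\le1/64$. We claim that there is a constant $C'$ such that, for all $x,y$, some coupling of $\bP^x_{t_*}$ and $\bP^y_{t_*}$ satisfies
\begin{equation}\label{block0}
\ee\,\Psi(z-z')\le\tfrac18\Psi(x-y),\qquad \ee\|\gamma-\gamma'\|^2_{L^2}\le C'\,\Psi(x-y).
\end{equation}
If $\|x-y\|\le8R_0+1$, take the coupling of Proposition \ref{prop:coupling}. By Jensen's inequality and the convexity of $\Psi$,
$$
\ee\,\Psi(z-z')\le\Psi\big((x-y)/8\big)\le\tfrac18\Psi(x-y).
$$
The second bound holds because $\|x-y\|^2\le C\Psi(x-y)$ in this range. If $\|x-y\|>8R_0+1$, use the same noise for both solutions. Then $\Psi(w_{t_*})\le R_0\le\frac18\Psi(x-y)$ by \eqref{down}. Also, \eqref{ode} gives $\frac d{dt}\Psi(w)\le C\Psi(w)-\frac14\|w\|^2$, which implies the second bound.

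Let $\eta=1\wedge(8C')^{-1}$ and $c=\eta\|\gamma-\gamma'\|_{L^2}^2+\Psi(z-z')$. By \eqref{block0},
$$
\TT_c(\bP^x_{t_*},\bP^y_{t_*})\le\tfrac14\Psi(x-y).
$$
Since $\Psi(z)$ increases and $\Psi(z)/\|z\|^2$ decreases with $\|z\|$, the function $\sqrt c$ is a metric. So $\sqrt{\TT_c}$ satisfies the triangle inequality, and Proposition \ref{prop:key} yields
\begin{equation}\label{block}
\TT_c(\nu,\bP^y_{t_*})\le2C(t_*)\,\Ent(\nu|\bP^x_{t_*})+\tfrac12\Psi(x-y)\qquad\text{for all }\nu,x,y .
\end{equation}

We now use Marton's sequential coupling, as in \cite{DGW}. Cut $[0,T]$ into a first block of length at most $t_*$, followed by $l\ge0$ blocks of length $t_*$. Let $(\gamma_j,z_j)$, $0\le j\le l$, be the path and the endpoint of $X^x$ on the $j$-th block. For $j\ge1$, the law of the $j$-th block given the previous ones is $\bP_{t_*}^{z_{j-1}}$. Let $\qq$ be another law of this sequence, with finite relative entropy $H$. By the chain rule, $H=\sum_jH_j$, where $H_j$ is the $\qq$-mean of the relative entropy of the $j$-th conditional law.

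We construct a sequence $(\gamma_j,z_j)$ with law $\qq$ and a sequence $(\gamma'_j,z'_j)$ with the original law, by coupling the two conditional laws optimally for $c$ at each step. The optimal couplings can be chosen measurably \cite[Corollary 5.22]{Vil}. Put $\psi_j=\ee\,\Psi(z_j-z_j')$ and $\psi_{-1}=0$. By Proposition \ref{prop:key} for $j=0$, and by \eqref{block} for $j\ge1$,
$$
\psi_j+\eta\,\ee\|\gamma_j-\gamma_j'\|_{L^2}^2\le2C(t_*)H_j+\tfrac12\psi_{j-1}.
$$
Summing over $j$, we get
$$
\psi_l+\eta\sum_{j=0}^l\ee\|\gamma_j-\gamma'_j\|^2_{L^2}\le2C(t_*)H .
$$
Concatenating the blocks and using Lemma \ref{lem:basic}(iii), we obtain (C1) with the constant $2C(t_*)/\eta$.
\end{proof}

The rest of the paper is devoted to the proof of Proposition \ref{prop:coupling}.

\subsection{Steering by the sizes of the jumps}

A \emph{kick} in mode $k\le n_0$ multiplies the coordinate $\langle w,e_k\rangle$ by a number in $[0,1]$ and leaves the other coordinates unchanged. The kick is \emph{full} if this number is $0$. Kicks do not increase $\|w\|$, so \eqref{down} remains true in their presence. In the next lemma, the constants do not depend on the potential $V$.

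\begin{lemma}\label{lem:window}
For every $n\ge1$ there are $\tau_n,\rho_n\in(0,1)$ with the following property. Let $w$ be right continuous and solve an equation of the form \eqref{lin} on $[0,\tau_n]$, apart from at most $nn_0$ kicks. If every mode $k\le n_0$ receives a full kick during $(0,\tau_n^2]$, then $\|w_{\tau_n}\|\le\rho_n\|w_0\|$.
\end{lemma}

\begin{proof}
Let $\tau\in(0,1)$ be the length of the interval. Assume $\|w_0\|=1$, and put $\tilde w_t=e^{-at}w_t$. The norm of $\tilde w$ is non-increasing. Let $\mathcal L=1-\|\tilde w_\tau\|^2$ be the total loss.

Let $U$ be the propagator of $\Delta-V$ from time $s$ to time $t$, and let $S=S(t-s)$. By the comparison principle, $U$ and $S-U$ preserve positivity. Since $(\alpha-\alpha')^2\le\alpha^2-\alpha'^2$ for $0\le\alpha'\le\alpha$, every $y\in\HH$ satisfies
$$
\|(S-U)y\|^2\le\big\|(S-U)|y|\big\|^2\le\big\|S|y|\big\|^2-\big\|U|y|\big\|^2\le\|y\|^2-\|Uy\|^2 .
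$$
Hence, if there is no kick in $(s,t)$, then $\|\tilde w_{t-}-S(t-s)\tilde w_s\|^2\le\mathcal L$, and so
$$
|\langle\tilde w_{t-},e_k\rangle|\le|\langle\tilde w_s,e_k\rangle|+\sqrt{\mathcal L}.
$$
No kick increases $|\langle\tilde w,e_k\rangle|$. Starting from a full kick in mode $k$, we therefore get $|\langle\tilde w_t,e_k\rangle|\le nn_0\sqrt{\mathcal L}$ for $\tau^2\le t\le\tau$ and $k\le n_0$. As $\|\tilde w_t\|^2\ge1-\mathcal L$, the energy inequality gives
$$
\mathcal L\ge2\int_{\tau^2}^\tau\|\tilde w_t\|_\VV^2\,dt\ge2\lambda_{n_0+1}(\tau-\tau^2)\big(1-(1+n^2n_0^3)\mathcal L\big).
$$
It follows that $\mathcal L\ge2\lambda_{n_0+1}\tau-C\tau^2$, with $C$ depending only on $n$ and $a$. Thus
$$
\|w_\tau\|^2=e^{2a\tau}(1-\mathcal L)\le1-2(\lambda_{n_0+1}-a)\tau+C\tau^2 .
$$
Since $\lambda_{n_0+1}>a$, the right side is less than $1$ for small $\tau$.
\end{proof}

From now on, $\tau=\tau_1$. We produce kicks by slightly changing the sizes of some jumps. Below, $\phi$ denotes an arbitrary bounded measurable functional of the path.

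\begin{lemma}\label{lem:steer}
Assume {\rm(H4)}. On a suitable probability space carrying $L$, the following statements hold.
\begin{itemize}
\item[(a)] There are constants $\delta_0,C>0$ and a bounded random variable $\Gamma$ with $\ee\Gamma^2<1$, with the following property. Whenever $\|z-z'\|\le\delta_0$, there are a process $Y$ on $[0,\tau]$ and a random variable $R\ge0$ such that
\begin{gather*}
\ee\,\phi(Y)=\ee[R\,\phi(X^z)],\qquad \ee(R-1)^2\le C\|z-z'\|^2,\\
\|Y_t-X_t^{z'}\|\le e^{at}\|z-z'\|,\qquad \|Y_\tau-X_\tau^{z'}\|\le\Gamma\|z-z'\| .
\end{gather*}
\item[(b)] There are constants $t_1,\kappa_0,\eps_0>0$ with $\kappa_0\eps_0^2\le1/8$, an event $\Omega_0$ of positive probability, and processes $Y^z$ on $[0,t_1]$ such that, for all $z,z'\in\HH$,
\begin{gather*}
\big(\ee[\phi(Y^z)\,|\,\Omega_0]\big)^2\le\kappa_0\,\ee[\phi(X^z)^2],\\
\|Y_t^z-Y_t^{z'}\|\le e^{at}\|z-z'\|,\qquad \|Y^z_{t_1}-Y^{z'}_{t_1}\|\le\eps_0\|z-z'\|\quad\text{on }\Omega_0 .
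\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the parameters.} Fix $p\in(0,1)$ so close to $1$ that
\begin{equation}\label{p}
\rho_1^2<p^3,\qquad \rho_1^2+(1-p)e^{2a}<1 .
\end{equation}
Let $\theta>0$. Applying (H4) with the mass $n_0\theta$ and averaging over $k$, we get $\Pi\ge\sum_{k\le n_0}\varrho_k*U_{k,b_k}$, where each $\varrho_k$ has mass $\theta$. We can thus realize $L$ as the sum of a L\'evy process $L'$ and of $n_0$ compound Poisson processes of rate $\theta$, all independent. The jumps of the $k$-th of these processes, called jumps of type $k$, have the form $y+b_k\zeta e_k$. Here $y$ has the law $\varrho_k/\theta$, and $\zeta$ is uniform on $[-1,1]$ and independent of all the other variables. Let $\varphi:[-1,1]\to[0,1]$ be smooth and vanish near $\pm1$.

A \emph{round of order $n$} is a deterministic time interval $(t,t+\tau_n]$. Its \emph{active} jumps are, for each $k$, the first $n$ jumps of type $k$ in $(t,t+\tau_n^2]$, or all of them if there are fewer. The round is \emph{complete} if it has $n$ active jumps of each type, and $\varphi(\zeta)=1$ for all of them. We choose $\theta$ and $\varphi$ so that a round of order $1$ is complete with probability at least $p$. A round of any order is then complete with positive probability, and these events are independent for disjoint rounds.

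There are $\delta,M>0$ such that, for $|u|\le\delta$ and $k\le n_0$, the map
\begin{equation}\label{diffeo}
\zeta\longmapsto\zeta-u\,\varphi(\zeta)/b_k
\end{equation}
is a diffeomorphism of $[-1,1]$ which sends the uniform law to a law whose density, relative to the uniform law, differs from $1$ by at most $M|u|$. The second moment of this density is then at most $1+M^2u^2$. We decrease $\delta$ so that
\begin{equation}\label{delta}
(1+M^2\delta^2)^{n_0}\le1/p .
\end{equation}
Put $\delta_0=\delta e^{-a}$ and $\chi(u)=(-\delta)\vee(u\wedge\delta)$.

\emph{Step 2: the steered process.} Fix finitely many disjoint rounds and a reference solution $X^{z'}$. The steered process $Y$ starts from $z$ and solves \eqref{SPDE2}, with one modification. At an active jump of type $k$ at time $t$, the variable $\zeta$ is replaced by its image under \eqref{diffeo}, where
$$
u=\chi\big(\langle Y_{t-}-X^{z'}_{t-},e_k\rangle\big).
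$$
This changes the jump by $-u\varphi(\zeta)e_k$. The function $\chi$ is non-decreasing and $1$-Lipschitz. Hence the modification acts as a kick on $Y-X^{z'}$, and also on the difference of two processes steered towards the same reference. The kick is full if $\varphi(\zeta)=1$ and the arguments of $\chi$ lie in $[-\delta,\delta]$.

Now condition on all the variables except the $\zeta$'s of the active jumps, and list the latter chronologically. They are independent and uniform, and each $u$ depends only on the earlier ones. The modification is therefore a triangular bijection, and the density $R$ of the modified variables is the product of the successive conditional densities. It follows that $\ee\,\phi(Y)=\ee[R\,\phi(X^z)]$. Suppose that there are always at most $n_*$ active jumps, and that $|u|\le\bar u$ for a constant $\bar u$. Integrating backwards from the last variable, we get
\begin{equation}\label{R2}
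\ee R^2\le(1+M^2\bar u^2)^{n_*}.
\end{equation}

\emph{Step 3: proof of {\rm(a)}.} Use the single round $(0,\tau]$ of order $1$. By \eqref{down}, $\|Y_t-X_t^{z'}\|\le e^{at}\|z-z'\|\le\delta$. So \eqref{R2} holds with $\bar u=e^a\|z-z'\|$ and $n_*=n_0$, which gives the bound on $\ee(R-1)^2=\ee R^2-1$. By Lemma \ref{lem:window}, we can take $\Gamma=\rho_1$ if the round is complete, and $\Gamma=e^a$ otherwise. Then $\ee\Gamma^2<1$ by \eqref{p}.

\emph{Step 4: proof of {\rm(b)}.} Choose integers $n>e^{2a}R_0^2/\delta^2$ and $i\ge1$ with $\rho_n^iR_0\le\delta_0$. We do nothing during $[0,1]$. We then use $i$ consecutive rounds of order $n$, followed by $j$ consecutive rounds of order $1$, where $j$ will be chosen below. Let $t_1$ be the final time, and let $\Omega_0$ be the event that all these rounds are complete. Let $Y^z$ start from $z$ and be steered towards $X^0$. The bound $\|Y^z_t-Y^{z'}_t\|\le e^{at}\|z-z'\|$ follows from \eqref{down}.

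We work on $\Omega_0$ and put $w=Y^z-X^0$. Consider a round of order $n$, starting at time $s$. By \eqref{down}, the non-increasing function $e^{-2a(t-s)}\|w_t\|^2$ starts from a value at most $R_0^2$. Each active jump of type $k$ with $|\langle w_{t-},e_k\rangle|>\delta$ lowers this function by at least $e^{-2a}\delta^2$. By the choice of $n$, every mode thus receives a full kick, and Lemma \ref{lem:window} applies. After these $i$ rounds we have $\|w\|\le\delta_0$, for every $z$.

If $\|w\|\le\delta_0$ at the start of a round of order $1$, then $\|w\|\le\delta$ throughout this round. All its kicks are then full, both for $w$ and for $Y^z-Y^{z'}$. By Lemma \ref{lem:window}, both norms are multiplied by at most $\rho_1$. By induction, the last inequality in (b) holds with $\eps_0=C\rho_1^j$, where $C$ does not depend on $j$.

By \eqref{delta} and \eqref{R2}, $\ee R^2\le Cp^{-j}$ for every $z$. Moreover, $\pp(\Omega_0)\ge p^j/C$. Since
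$$
\big|\ee[\phi(Y^z)\,|\,\Omega_0]\big|\le\pp(\Omega_0)^{-1}\,\ee\big[R\,|\phi(X^z)|\big],
$$
the Cauchy--Schwarz inequality gives the first inequality in (b) with $\kappa_0=Cp^{-3j}$. By \eqref{p}, $\kappa_0\eps_0^2\le C(\rho_1^2/p^3)^j\le1/8$ for large $j$.
\end{proof}

\subsection{Gradient estimates and proof of Proposition \ref{prop:coupling}}

Let $F$ be a bounded Lipschitz function on $E_t$. We define $|\nabla_1F|$ in the same way as $|\nabla F|$, but using only pairs of points that differ in the path coordinate alone. Similarly, $|\nabla_2F|$ uses only pairs that differ in the endpoint coordinate alone. These functions are bounded and upper semicontinuous. When $(\gamma',z')$ and $(\gamma'',z'')$ tend to $\xi$,
\begin{equation}\label{chain}
|F(\gamma',z')-F(\gamma'',z'')|\le\big(|\nabla_1F|(\xi)+o(1)\big)\|\gamma'-\gamma''\|_{L^2}+\big(|\nabla_2F|(\xi)+o(1)\big)\|z'-z''\| .
\end{equation}
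In particular, $|\nabla F|^2\le|\nabla_1F|^2+|\nabla_2F|^2$.

Let $\oplus$ denote the concatenation of paths, and set $E_0=\HH$. For a function $F$ on $E_{t+s}$, define two functions on $E_t$ by
$$
\cP_sF(\gamma,z)=\ee F\big(\gamma\oplus X^z_{[0,s]},X^z_s\big),\qquad \cV_sF=\cP_s(F^2)-(\cP_sF)^2 .
$$
The Markov property says that $\ee[F(\bX^x_{t+s})\,|\,\mathcal F_t]=\cP_sF(\bX^x_t)$. By \eqref{down}, $\cP_s$ preserves the class of bounded Lipschitz functions. By \eqref{chain} and the reverse Fatou lemma, $|\nabla_1\cP_sF|\le\cP_s|\nabla_1F|$.

We have $c_s\ge\frac13(d^2\wedge1)$, where $d$ is the metric of $E_s$. Hence Proposition \ref{prop:key} and Lemma \ref{lem:basic}(iv) give
\begin{equation}\label{local}
\cV_sF\le3C(s)\,\cP_s\big(|\nabla_1F|^2+|\nabla_2F|^2\big).
\end{equation}
We first show that the constant in front of the endpoint gradient can be chosen independent of time. Below, $C_t$ denotes constants that may depend on $t$, but not on $x$ or $F$.

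\begin{lemma}\label{lem:poincare}
There is a constant $A_0>0$ such that, for all $t\ge0$, $x\in\HH$ and all bounded Lipschitz $F$ on $E_t$,
\begin{equation}\label{unifP}
\Var F(\bX_t^x)\le A_0\,\ee|\nabla_2F|^2(\bX^x_t)+C_t\,\ee|\nabla_1F|^2(\bX^x_t).
\end{equation}
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:steer}(b) and set $A_0=6(1+2\kappa_0)C(t_1)$. For $t\le t_1$, the claim follows from \eqref{local}. Assume that it holds at time $t$, and let $F$ be a bounded Lipschitz function on $E_{t+t_1}$. Write $\cP=\cP_{t_1}$ and $\cV=\cV_{t_1}$, and define a bounded Lipschitz function on $E_t$ by
$$
\cK F(\gamma,z)=\ee\big[F\big(\gamma\oplus Y^z_{[0,t_1]},Y^z_{t_1}\big)\,\big|\,\Omega_0\big].
$$
The first inequality of Lemma \ref{lem:steer}(b) says that $(\cK\Phi)^2\le\kappa_0\cP(\Phi^2)$ for every bounded measurable $\Phi$. Applied to $F$ minus a constant, it gives
$$
(\cK F-\cP F)^2\le\kappa_0\,\cV F .
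$$
The other two inequalities, together with \eqref{chain} and the reverse Fatou lemma, give
$$
|\nabla_1\cK F|\le\cK|\nabla_1F|,\qquad |\nabla_2\cK F|\le\eps_0\,\cK|\nabla_2F|+C\,\cK|\nabla_1F| .
$$
Since $2\kappa_0\eps_0^2\le\frac14$, it follows that
$$
|\nabla_1\cK F|^2\le\kappa_0\,\cP|\nabla_1F|^2,\qquad |\nabla_2\cK F|^2\le\tfrac14\cP|\nabla_2F|^2+C\,\cP|\nabla_1F|^2 .
$$
We now decompose the variance, and then apply \eqref{local} to $F$ and \eqref{unifP} to $\cK F$:
\begin{align*}
\Var F(\bX^x_{t+t_1})&=\ee\,\cV F(\bX^x_t)+\Var\cP F(\bX^x_t)\\
&\le(1+2\kappa_0)\,\ee\,\cV F(\bX^x_t)+2\Var\cK F(\bX^x_t)\\
&\le\Big(\frac{A_0}2+\frac{A_0}2\Big)\ee|\nabla_2F|^2(\bX^x_{t+t_1})+C_{t+t_1}\,\ee|\nabla_1F|^2(\bX^x_{t+t_1}).
\end{align*}
The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:gradient}
There are $C>0$ and $q\in(0,1)$ such that, for $t=n\tau$, $n\ge1$, and all bounded Lipschitz $F$ on $E_t$,
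\begin{equation}\label{grad}
|\nabla\cP_tF|^2\le Cq^n\,\cP_t|\nabla_2F|^2+C_t\,\cP_t|\nabla_1F|^2\qquad\text{on }\HH .
\end{equation}
\end{lemma}

\begin{proof}
We begin with one time step. Let $\Phi$ be bounded and Lipschitz on $E_{s+\tau}$. For $\|z-z'\|\le\delta_0$, take $Y$ and $R$ from Lemma \ref{lem:steer}(a). Then
\begin{align*}
\cP_\tau\Phi(\gamma,z)-\cP_\tau\Phi(\gamma,z')={}&\ee\big[(1-R)\,\Phi(\gamma\oplus X^z_{[0,\tau]},X^z_\tau)\big]\\
&+\ee\big[\Phi(\gamma\oplus Y_{[0,\tau]},Y_\tau)-\Phi(\gamma\oplus X^{z'}_{[0,\tau]},X^{z'}_\tau)\big].
\end{align*}
As $\ee R=1$, the first term has absolute value at most $C\|z-z'\|\,(\cV_\tau\Phi(\gamma,z))^{1/2}$, and $\cV_\tau\Phi$ is continuous. Divide by $\|z-z'\|$, and let $(\gamma,z)$ and $(\gamma,z')$ tend to a common point. We treat the second term by \eqref{chain}, the reverse Fatou lemma and the Cauchy--Schwarz inequality. The result is
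$$
|\nabla_2\cP_\tau\Phi|\le(\ee\Gamma^2)^{1/2}\big(\cP_\tau|\nabla_2\Phi|^2\big)^{1/2}+C(\cV_\tau\Phi)^{1/2}+C\,\cP_\tau|\nabla_1\Phi| .
$$
Hence there are $\rho\in(0,1)$ and $B>0$, independent of $s$ and $\Phi$, such that
\begin{equation}\label{onestep}
|\nabla_2\cP_\tau\Phi|^2\le\rho\,\cP_\tau|\nabla_2\Phi|^2+B\,\cV_\tau\Phi+B\,\cP_\tau|\nabla_1\Phi|^2 .
\end{equation}

Fix $x\in\HH$. For $0\le j\le n$, let $F_j=\cP_{(n-j)\tau}F$, which is a function on $E_{j\tau}$, and put
$$
I_j=\ee|\nabla_2F_j|^2(\bX^x_{j\tau}),\qquad \Sigma_j=\Var F_j(\bX^x_{j\tau}),\qquad J=\ee|\nabla_1F|^2(\bX^x_t).
$$
We have $\ee|\nabla_1F_j|^2(\bX^x_{j\tau})\le J$ and $\Sigma_{j+1}-\Sigma_j=\ee\,\cV_\tau F_{j+1}(\bX^x_{j\tau})$. So \eqref{onestep} yields
$$
I_j+B\Sigma_j\le\rho I_{j+1}+B\Sigma_{j+1}+BJ .
$$
Let $q=(\rho+A_0B)/(1+A_0B)<1$. By Lemma \ref{lem:poincare},
$$
\rho I_{j+1}+B\Sigma_{j+1}-q\,(I_{j+1}+B\Sigma_{j+1})=\frac{(1-\rho)B}{1+A_0B}\,(\Sigma_{j+1}-A_0I_{j+1})\le C_tJ .
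$$
Thus $I_j+B\Sigma_j\le q\,(I_{j+1}+B\Sigma_{j+1})+C_tJ$. Iterating, and using Lemma \ref{lem:poincare} once more for $\Sigma_n$, we arrive at
$$
I_0\le q^n(1+A_0B)\,I_n+C_tJ .
$$
This is \eqref{grad} at the point $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
We follow Kuwada's argument \cite{Kuw}. Let $t=n\tau$. With the constants of \eqref{grad}, put $\alpha=Cq^n$ and $\eta=\alpha/C_t$. Equip $E_t$ with the equivalent Hilbert norm
$$
|(\gamma,z)|_\eta^2=\eta\|\gamma\|_{L^2}^2+\|z\|^2,
$$
and let $|\nabla F|_\eta$ be the corresponding local Lipschitz constant. Then $|\nabla_1F|^2\le\eta|\nabla F|_\eta^2$ and $|\nabla_2F|\le|\nabla F|_\eta$. So \eqref{grad} gives
\begin{equation}\label{grad2}
|\nabla\cP_tF|^2\le2\alpha\,\cP_t|\nabla F|_\eta^2 .
\end{equation}

For a bounded Lipschitz $F$, let $Q_0F=F$ and
$$
Q_sF(\xi)=\inf_{\xi'}\big\{F(\xi')+|\xi-\xi'|_\eta^2/(2s)\big\},\qquad s>0 .
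$$
This function is bounded and Lipschitz in $(s,\xi)$. For every $s>0$ and every $\xi$, its right derivative in $s$ is at most $-\frac12|\nabla Q_sF|^2_\eta(\xi)$; see \cite[Section 3]{AGS15}.

Let $x_s=x+s(y-x)$ and $\Xi_s=\cP_t|\nabla Q_sF|^2_\eta(x_s)$. The function $(s,s')\mapsto\cP_tQ_sF(x_{s'})$ is Lipschitz. By \cite[Lemma 4.3.4]{AGS}, its derivative along the diagonal is a.e.\ at most the sum of its upper right derivative in $s$ and its upper left derivative in $s'$. With \eqref{grad2}, this gives
$$
\cP_tQ_1F(y)-\cP_tF(x)\le\int_0^1\Big(\|x-y\|\sqrt{2\alpha\,\Xi_s}-\tfrac12\Xi_s\Big)ds\le\alpha\|x-y\|^2 .
$$
By Kantorovich duality, there is a coupling of $\bP^x_t$ and $\bP^y_t$ with
$$
\eta\,\ee\|\gamma-\gamma'\|_{L^2}^2+\ee\|z-z'\|^2\le2\alpha\|x-y\|^2 .
$$
This proves the proposition, and completes the proof of Theorem \ref{main2}.
\end{proof}

\end{document}
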